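# The Complexity of Stationary Points over Three Low-Rank Spectral Sets: PLS-Completeness and a Parity Dichotomy at Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of computing a stationary point of a strongly convex quadratic function over the real symmetric matrices of order $n$ and rank at most $r$ in the Frobenius ball, the spectral box or the spectrahedron. The data are rational and the tolerance is written in binary. We prove that finding an approximate $F$-stationary point is PLS-complete. The same holds for $\alpha$-stationary points when $\alpha$ is at most the reciprocal of the smoothness constant. Hardness holds at $r=1$, under any fixed bound larger than one on the condition number. On the rank-one spectrahedron, $F$-stationarity is PLS-complete for even $n$ but CLS-complete for odd $n$. The same dichotomy holds for finding any real eigenvector of a symmetric fourth-order tensor up to a prescribed residual.

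**Keywords** Low-rank spectral set · Stationary point · Tensor eigenvector · PLS · CLS

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q17 · 15A69

## 1 Introduction

Rank-constrained optimization is NP-hard, so its theory and algorithms usually aim at stationary points. Li, Xiu and Zhou [1] characterized two kinds, $F$-stationary and $\alpha$-stationary points, for three low-rank spectral sets. Their projection formulas make each step of the projected gradient method inexpensive. We ask whether the stationary points themselves can be computed in time polynomial in the input size and $\log(1/\varepsilon)$, as eigenvectors of a symmetric matrix can. Earlier work on this question falls into three groups.

The first group concerns algorithms. Convergence to stationary points on bounded-rank matrices is established in [2–4], without a bound of this kind. The linear rates in [5,6] compare the iterates with the best matrix of a smaller rank. For quadratic programs on Grassmann and flag manifolds, polynomial time is obtained in [7] under a spectral gap condition.

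The second group concerns NP-hardness. Hillar and Lim [8] proved it for many tensor problems, including the computation of the largest eigenvalue. Ahmadi and Zhang [9] proved it for finding a local minimizer of a quadratic function over a polytope. Such results do not reach points with a small stationarity residual. A search problem whose solutions always exist and are easily checked is not NP-hard unless NP = coNP [10].

The third group uses classes of such total problems, notably PLS [11] and its subclass CLS. Fearnley, Goldberg, Hollender and Savani showed that finding a KKT point over a box is CLS-complete [12], even for quadratic functions [13]. Hollender and Zampetakis [14] showed that unconstrained stationarity is PLS-complete for bounded smooth functions given by programs. The hard instances of [13] use many inequality constraints, and those of [14] are not polynomials of bounded degree.

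This paper determines the complexity for the three sets of [1], with strongly convex quadratic objectives and a tolerance written in binary. Let $L$ be the smoothness constant. Finding an $F$-stationary point, or an $\alpha$-stationary point with $\alpha\le1/L$, is PLS-complete. This holds at rank one under any fixed bound larger than one on the condition number, whereas condition number one requires only a projection. On the rank-one spectrahedron, $F$-stationarity is PLS-complete in even dimension and CLS-complete in odd dimension, while $1/L$-stationarity is PLS-complete in both.

The main obstacle is topological. A quartic form in $n$ variables has at least $n$ pairs of critical points on the sphere, including its maxima, and every one must encode a solution. We construct a form whose critical points are all degenerate and plant a hard instance at each of them. Three ideas are borrowed: the labyrinth of [12], its use inside a periodic function in [14], and the simulation of a circuit by geometrically weighted penalties in [13].

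Section 2 defines the problems, and Section 3 proves membership in PLS. Section 4 constructs the hard quartic forms. Section 5 contains the main theorems. Section 6 treats larger $\alpha$ and local minimizers, and Section 7 concludes.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric matrices with the Frobenius norm $\|\cdot\|$, and let $\mathbb S^n(r)$ consist of those of rank at most $r$. We consider

$$\min f(X)\quad\text{s.t.}\quad X\in\Omega:=\mathbb S^n(r)\cap\mathcal C,\tag{1}$$

where $\mathcal C$ is one of

$$\mathcal C_1=\{\|X\|\le1\},\quad \mathcal C_2=\{-I\preceq X\preceq I\},\quad \mathcal C_3=\{X\succeq0,\ \operatorname{Tr}X=1\}.$$

Throughout, $0<\mu<L$ are arbitrary fixed rationals, and $f$ is a quadratic function with rational coefficients and $\mu I\preceq\nabla^2f\preceq LI$. We write $\Pi_\Omega$ for the set of nearest points, $N^F_\Omega$ for the Fréchet normal cone, and $[X,Y]=XY-YX$.

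**Definition 2.1** Let $X\in\Omega$, $\alpha>0$ and $\varepsilon\ge0$.

(i) $X$ is *$F$-stationary with tolerance $\varepsilon$* if $\operatorname{dist}(-\nabla f(X),N^F_\Omega(X))\le\varepsilon$.

(ii) $X$ is *$\alpha$-stationary with tolerance $\varepsilon$* if $\|X-Z\|^2\le\operatorname{dist}(Z,\Omega)^2+\varepsilon$, where $Z=X-\alpha\nabla f(X)$.

For $\varepsilon=0$ these are the notions of [1]. The problems $F$-STAT and $\alpha$-STAT, for a fixed rational $\alpha$, ask for such a rational matrix, given $n$, $r$, $f$ and $\varepsilon>0$.

In the problem EIG, the input is a rational quartic form $p$ on $\mathbb R^n$ and $\varepsilon>0$. The output is a nonzero rational vector whose normalization $v$ satisfies

$$\|\nabla p(v)-4p(v)v\|\le\varepsilon.\tag{2}$$

For $\varepsilon=0$, this says that $v$ is a real eigenvector of the symmetric tensor of $p$.

All numbers are written in binary, and all constructions below run in polynomial time. A problem belongs to a class if it reduces to a problem of that class.

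Let $\mathbb T$ be the unit circle, with points $\omega=(\cos\theta,\sin\theta)$. A point is *$\varepsilon$-critical* for a function $F(\omega,x)$ if $\|(\partial_\theta F,\nabla_xF)\|\le\varepsilon$ there. A point of $\mathbb T\times\prod_i[l_i,u_i]$ is an *$\varepsilon$-KKT point* if $|\partial_\theta F|\le\varepsilon$ and, for all $i$,

$$x_i>l_i+\varepsilon\ \Rightarrow\ \partial_iF\le\varepsilon,\qquad x_i<u_i-\varepsilon\ \Rightarrow\ \partial_iF\ge-\varepsilon.$$

The variable $\omega$ may be absent. We use the following known results.

**Lemma 2.1**

(a) [16,12] Let a Boolean circuit compute a map $S$ of $\{0,\dots,2^m-1\}$ to itself, and call $v$ *active* if $S(v)>v$. Given that $0$ is active, finding an active $v$ with $S(v)$ inactive is PLS-hard. We call this problem ITER.

(b) [13] Finding an $\varepsilon$-KKT point of a quadratic polynomial on $[-1,1]^d$ is CLS-hard.

(c) [12] CLS = PPAD ∩ PLS.

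(d) [15] For a polynomially computable and polynomially continuous family of tangent vector fields on even-dimensional spheres, with the dimension part of the input, finding a point where the field has norm at most $\varepsilon$ is in PPAD.

Part (b) is stated in [13] without our margin at the boundary. Moving the coordinates within that margin onto the boundary converts our version to theirs. Part (d) applies to rational polynomial fields of bounded degree.

**Convention.** In each proof, parameters are chosen one after another. The constant in an $O(\cdot)$ term is at most $2^{\operatorname{poly}(\ell)}$, where $\ell$ is the bit size of the data fixed before the parameter under discussion. A product of polynomially many such constants is again of this kind. Hence every requirement "sufficiently small" or "sufficiently large" can be met with polynomially many bits.

## 3 Projections

A projection onto $\Omega$ is obtained from an eigenvalue decomposition [1, Section 3], [17]. One retains the $r$ eigenvalues of largest modulus for $\mathcal C_1$ and $\mathcal C_2$, or the $r$ largest for $\mathcal C_3$. These are projected onto the $r$-dimensional ball, cube or simplex, and the others are set to zero.

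**Lemma 3.1** Given a rational $Z\in\mathbb S^n$ and $\xi>0$, one can compute rational matrices $\tilde Z$ and $Y\in\Pi_\Omega(\tilde Z)$ with $\|\tilde Z-Z\|\le\xi$.

*Proof.* A classical Jacobi rotation multiplies the squared off-diagonal norm by at most $1-2/(n^2-n)$. Using close rational rotations, we obtain a rational orthogonal $Q$ and a rational vector $d$ with $\|Z-Q\operatorname{Diag}(d)Q^\top\|\le\xi/2$. For $\mathcal C_2$ and $\mathcal C_3$, the projection of this matrix described above is rational.

For $\mathcal C_1$, first move $d$ by at most $\xi/2$ so that the retained entries have a rational norm and still dominate the others in modulus. Stereographic projection supplies the required rational unit vector. ∎

**Theorem 3.1** $F$-STAT is in PLS, and so is $\alpha$-STAT for $\alpha\le1/L$.

*Proof.* Put $\beta=1/(2L)$ for the first problem and $\beta=\alpha$ for the second. The states of the local search are the matrices on a grid of mesh $\xi$ in a box containing $\{X-\beta\nabla f(X):X\in\Omega\}$. Lemma 3.1 assigns a point $X\in\Omega$ to each state. The cost of the state is $f(X)$, and its neighbor is the rounding of $Z=X-\beta\nabla f(X)$ to the grid.

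Consider a local optimum, and let $Y$ be the point assigned to its neighbor. Then $Y\in\Pi_\Omega(\tilde Z)$ with $\tilde Z=Z+O(\xi)$, so $\|Y-Z\|^2\le\operatorname{dist}(Z,\Omega)^2+O(\xi)$. The descent lemma gives

$$0\le2\beta(f(Y)-f(X))\le\|Y-Z\|^2-\|X-Z\|^2-(1-\beta L)\|Y-X\|^2.$$

For $\beta=\alpha$, this shows that $X$ is $\alpha$-stationary with tolerance $O(\xi)$. For $\beta=1/(2L)$, it gives $\|Y-X\|^2=O(\xi)$. The normal vector $(\tilde Z-Y)/\beta\in N^F_\Omega(Y)$ then equals $-\nabla f(Y)+O(\sqrt\xi)$. ∎

**Lemma 3.2** If $X$ is $F$-stationary or $\alpha$-stationary with tolerance $\varepsilon\le1$, then $[X,\nabla f(X)]=O(\sqrt\varepsilon)$.

*Proof.* For skew-symmetric $K$ with $\|K\|=1$, the curve $X(t)=e^{tK}Xe^{-tK}$ lies in $\Omega$. Hence Fréchet normals commute with $X$, which settles the first case.

In the second case, $g(t)=\|X(t)-Z\|^2$ satisfies $g\ge g(0)-\varepsilon$ and $g''=O(1)$. Thus $2|\langle K,[X,Z]\rangle|=|g'(0)|=O(\sqrt\varepsilon)$. Finally, $[X,Z]=-\alpha[X,\nabla f(X)]$. ∎

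## 4 Quartic Forms

This section proves the following theorem.

**Theorem 4.1** EIG is PLS-hard for even $n$ and CLS-hard for odd $n$.

We first build a hard function on the product of a circle and a square. We then convert it into a quartic polynomial, remove the box constraints, and normalize the leading term. The last step transfers the result to the sphere.

A *circuit* is a sequence of gates. Each gate is a rational affine combination of inputs and earlier gates, a product of two of them, or the function $t_+^2=\max(t,0)^2$ of one of them. The description includes a bound $R$ on the moduli of all inputs and gates over the domain. Circuits can evaluate any fixed $C^1$ piecewise quadratic function with rational data, since it is a linear combination of $1$, $t$, $t^2$ and terms $(t-c)_+^2$.

**Lemma 4.1** Given an instance of ITER, let $\Lambda=3\cdot2^m$. One can construct a circuit for a function $F$ on $\mathbb T\times[0,\Lambda]^2$ such that every $\frac1{16}$-KKT point $(\omega,z)$ has $z\in[3v,3v+1]^2$ for a solution $v$.

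*Proof.* **Part 1: the labyrinth.** Let $T\subset\mathbb Z^2$ consist of:

- the *row points* $(i,3w)$ with $0\le i\le3w$, for each active $w$;
- the *column points* $(3v,j)$ with $3v<j<3S(v)$, whenever $v$ and $S(v)$ are active, omitting $j=3w+1$ for each active $w>v$.

Membership in $T$ is decidable in polynomial time, and $(0,0)\in T\subset[0,\Lambda-3]^2$. We need two properties.

(T1) *Every point of $T$, except $(3v,3v)$ for a solution $v$, has its right or upper neighbor in $T$.* A row continues to $(3w,3w)$ and then turns into its column, unless $w$ is a solution. A column continues upward into the row of $S(v)$. The point just below an omitted point is a row point with a right neighbor.

(T2) *If $(i+1,j)$ and $(i,j+1)$ lie in $T$, then so does $(i+1,j+1)$.* By residues modulo 3, one of the two is a row point and the other a column point. If $(i+1,j)$ were the row point, the other would be $(3v,3w+1)$ with $w>v$ active, which was omitted. Hence $(i+1,j+1)=(3v,3w)$ with $w>v$ active, and this is a row point.

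Let $\sigma$ be the function with $\sigma(0)=0$ and $\sigma'(t)=(4-16|t-\frac12|)_+$. It rises from $0$ to $1$ on $[\frac14,\frac34]$. Put $\beta(t)=\sigma(t+1)-\sigma(t)$ and

$$\varphi(z)=\sum_{(i,j)\in T}\beta(z_1-i)\beta(z_2-j)\in[0,1].$$

On the cell $[i,i+1]\times[j,j+1]$, this is the bilinear interpolant, in $\sigma(z_1-i)$ and $\sigma(z_2-j)$, of the corner values $a_{00},a_{10},a_{01},a_{11}$ of the indicator of $T$.

Call a cell *bad* if it equals $[3v,3v+1]^2$ for a solution $v$. On any other cell, (T1) and (T2) give $a_{00}\le\max(a_{10},a_{01})$ and $\min(a_{10},a_{01})\le a_{11}$. Therefore

$$\partial_1\varphi\ge0\quad\text{or}\quad\partial_2\varphi\ge0\qquad\text{on every cell that is not bad.}\tag{3}$$

**Part 2: a circuit for $\varphi$.** Put $\psi_0(t)=\sum_{i\text{ even}}\beta(t-i)$ and $\psi_1=1-\psi_0$. When $\psi_a(t)\ne0$, there is a unique integer $i_a(t)\equiv a\pmod 2$ within $\frac34$ of $t$, and

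$$\varphi(z)=\sum_{a,b\in\{0,1\}}\psi_a(z_1)\psi_b(z_2)\,1_T(i_a(z_1),i_b(z_2)).\tag{4}$$

Let $|t|_s$ equal $|t|$ for $|t|\ge\frac14$ and $2t^2+\frac18$ otherwise. The function $\psi_0$ is even, 2-periodic and constant on $[-\frac14,\frac14]$. For $l\ge1$, the substitution $t\mapsto|t-2^l|_s$ therefore preserves $\psi_0$, and it maps $[0,2^{l+1}]$ into $[0,2^l]$. After $m+1$ substitutions we reach $[0,2]$, where $\psi_0(t)=\beta(t)+\beta(t-2)$.

To obtain the binary digits of $(i_a(t)-a)/2$, start from $t'=(t-a)/2$. For $l=m+1,\dots,0$, set $b_l=\sigma(2(t'-2^l)+\frac32)$ and subtract $2^lb_l$ from $t'$. The numbers $b_l$ always lie in $[0,1]$, and they are the correct digits when $\psi_a(t)\ne0$.

Feed them to a Boolean circuit for $T$, written with the operations $xy$ and $1-x$, which preserve $[0,1]$. Incorrect digits occur only in terms of (4) with weight zero. Thus $\varphi$ is computed exactly, and all gates are exponentially bounded.

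**Part 3: closing the loop.** Fix a trigonometric polynomial $b$ with rational coefficients such that $b'(\theta)\le-1$ for $\frac18\le|\theta|\le\pi$. For example, take $b'=2(K-1)$ for a Fejér kernel $K$ of high order and mean one. Let $B\ge\max b'$ be an integer. Put $D=8\Lambda+2B+2$, $s=z_1+z_2$ and

$$g_1=(1+4D)s-D,\quad g_2=-s-D\varphi,\quad g_3=-s,\quad g_4=s-4\Lambda.$$

With $\chi_i=\sigma(\omega_i+\frac12)$, define

$$F=\chi_1\chi_2g_1+(1-\chi_1)\chi_2g_2+(1-\chi_1)(1-\chi_2)g_3+\chi_1(1-\chi_2)g_4+b.$$

On the quarter circle centered at $\theta=i\pi/2$, we have $F=(1-t)g_i+tg_{i+1}+b$, with indices modulo 4 and $t=t(\theta)\in[0,1]$ nondecreasing. Hence

$$\partial_\theta F=t'(g_{i+1}-g_i)+b'.$$

Suppose that a $\frac1{16}$-KKT point has $z$ in no bad cell. We show that $\partial_\theta F\le-1$ there, which is a contradiction.

*Cases $i=1,3$.* We have $\varphi=1$ when $s\le\frac14$, so $1-\varphi\le4s$ and $g_2\le g_1$. Also $g_4\le g_3$, because $s\le2\Lambda$. Thus $\partial_\theta F\le b'\le-1$.

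*Case $i=2$.* By (3), $\partial_jF\le-1$ for some $j$. The KKT condition forces $z_j\ge\Lambda-\frac1{16}$. Then $\varphi(z)=0$ and $\partial_\theta F=b'\le-1$.

*Case $i=4$.* Both partial derivatives in $z$ are at least $1$, so $s\le\frac18$. Thus $g_1-g_4\le4\Lambda-D/2=-B-1$. For $|\theta|\le\frac18$ we have $t'\ge1$ and $b'\le B$. Elsewhere $t'\ge0$ and $b'\le-1$. ∎

Call a rational polynomial *admissible* if it has the form

$$P(\omega,x)=P_2(\omega,x)+P_3(x)+\sum_{a,b}\gamma_{ab}x_a^2x_b^2,\tag{5}$$

where $P_2$ has total degree at most two, $P_3$ is a cubic form with no monomial $x_a^3$, and $\gamma_{ab}\ge0$. Call it *coercive* if, in addition, every $\gamma_{aa}$ is positive.

**Lemma 4.2** Given a circuit for $F$ on $\mathbb T\times[-1,1]^d$ and $\varepsilon>0$, one can construct an admissible $P$ and $\varepsilon'>0$ such that every $\varepsilon'$-KKT point of $P$ on $\mathbb T\times[-1,1]^{d'}$ yields an $\varepsilon$-KKT point of $F$ by dropping coordinates.

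*Proof.* **Part 1: removing the gates $t_+^2$.** Let $s_k$ be the $k$th iterate of the Newton–Schulz map $s\mapsto(3s-s^3)/2$. It is odd, and it is increasing and concave on $[0,1]$. For $s\in(0,1]$, one iteration multiplies $(1-s)/s$ by $(2-s-s^2)/(3-s^2)\le\frac23$. For $t\in[0,1]$, this and concavity give

$$t(1-s_k(t))\le(2/3)^k,\qquad t^2s_k'(t)\le2t(1-s_k(t/2))\le4(2/3)^k.$$

Hence $\frac12t^2\big(1+s_k(t/(R+1))\big)$ approximates $t_+^2$ in $C^1[-R-1,R+1]$ with error $O((2/3)^k)$.

Make this replacement in every such gate. All gate functions have Lipschitz derivatives on the relevant range. By induction over the original gates, their values and gradients change by $O((2/3)^k)$. After taking $k$ large, halving $\varepsilon$ and enlarging $R$, we may assume that all gates are affine or products. We may also assume that $\omega$ enters only affine gates.

**Part 2: penalizing the gates.** Let $z$ be the box input, and write the gates as $x_i=q_i(\omega,z,x_1,\dots,x_{i-1})$ for $i=1,\dots,K$, with output $x_K$. With $w_i=M^{K+1-i}$, put

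$$P=x_K+\frac12\sum_{i=1}^Kw_i(x_i-q_i)^2,\qquad |x_i|\le R+2.$$

This polynomial is admissible, and it remains so when each $x_i$ is rescaled to $[-1,1]$. Writing $\pi_i=w_i(q_i-x_i)$, we have

$$\partial_{x_i}P=-\pi_i+\sum_{j>i}\pi_j\partial_{x_i}q_j+1_{i=K}=w_i\big(x_i-q_i+O(1/M)\big)\tag{6}$$

throughout the box.

Take an $\varepsilon'$-KKT point with $\varepsilon'\le\frac12$, and let $x^*$ be the true gate values at its $(\omega,z)$. Suppose $x_j=x_j^*+O(1/M)$ for $j<i$. Then $|q_i|\le R+\frac12$ for large $M$. If $x_i$ were within $\varepsilon'$ of an endpoint, (6) would violate the KKT condition. Hence $|\partial_{x_i}P|\le\varepsilon'$ and $x_i=x_i^*+O(1/M)$. By induction, this holds for every $i$.

The first equality in (6) now says that the $\pi_i$ satisfy the backward chain-rule recursion of the circuit, with errors $O(\varepsilon'+1/M)$. Consequently,

$$\nabla_{(\theta,z)}P=\sum_j\pi_j\nabla_{(\theta,z)}q_j=\nabla F+O(\varepsilon'+1/M).$$

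Choose $M$ large and $\varepsilon'$ small. ∎

**Lemma 4.3** Given an admissible $P$ and $\varepsilon\in(0,1)$, one can construct a coercive admissible $P'$ and $\xi>0$ such that every $\xi$-critical point of $P'$ yields an $\varepsilon$-KKT point of $P$ on $\mathbb T\times[-1,1]^d$ by dropping coordinates and clipping.

*Proof.* For each variable $x_a$, introduce its own variables $y_1,\dots,y_k$. Set $y_0=x_a$, $y_{k+1}=0$ and $\nu_i=y_{i-1}^2-y_i$, and add $\frac M2\sum_{i=1}^{k+1}\nu_i^2$ to $P$. The resulting $P'$ is admissible and coercive. We choose $M$, $k$ and $\xi\le1$ in this order.

By Euler's identity, the $\xi$-critical points are bounded by $O(1)$, independently of $\xi$. At such a point, for $1\le i\le k$,

$$\nu_i=2y_i\nu_{i+1}+O(\xi),\qquad\text{that is,}\qquad(1+2\nu_{i+1})y_i=y_{i-1}^2+O(\xi).\tag{7}$$

Since $\nu_{k+1}=y_k^2$, downward induction gives

$$\nu_i\ge-O(\xi),\qquad -O(\xi)\le y_i\le y_{i-1}^2+O(\xi).\tag{8}$$

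A second downward induction gives

$$2\nu_i\ge y_{i-1}^2-1-O(\xi).\tag{9}$$

This is clear for $i=k+1$. For $i\le k$, we have $y_{i-1}^2-1=\nu_i+(y_i-1)$, so it suffices to show $y_i-1\le\nu_i+O(\xi)$. If $y_i\le1$, this follows from (8). Otherwise, (7) and the induction hypothesis give $\nu_i\ge y_i(y_i^2-1)-O(\xi)$, which is enough.

If $|x_a|\le1-\varepsilon$, then (7) and (8) also give

$$|\nu_1|\le2^k(1-\varepsilon)^{2^{k+1}}+O(\xi).\tag{10}$$

The equation for $x_a$ is $\partial_aP=-2Mx_a\nu_1+O(\xi)$. If $\rho=\|x\|_\infty>1$, then (9) yields $M\rho(\rho^2-1)\le C\rho^3+O(\xi)$, where $C$ depends only on $P$. Thus $\rho\le1+O(1/M)$, and clipping $x$ to the box changes $\nabla P$ by $O(1/M)$. Choose $M$ to make this change at most $\varepsilon/3$. Then choose $k$ with $2^{k+1}\ge6M/\varepsilon^3$, so that $2^{k+1}M(1-\varepsilon)^{2^{k+1}}\le\varepsilon/3$.

Suppose $x_a>-1+\varepsilon$. If $x_a\ge0$, then (8) gives $\partial_aP\le O(\xi)$. Otherwise, (10) gives $\partial_aP\le\varepsilon/3+O(\xi)$. The other KKT inequality is symmetric, and $\partial_\theta P=\partial_\theta P'$. A small $\xi$ completes the proof. ∎

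Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, regarded as a real space. Call a function on $\mathbb T\times\mathbb K^d$ *normal* if

$$H(\omega,y)=\tfrac14\|y\|^4+h(\omega,y),$$

where $h$ is a rational linear combination of two kinds of terms:

- monomials of total degree at most two in $(\omega,\operatorname{Re}y,\operatorname{Im}y)$;
- terms $\operatorname{Re}(y_a)\operatorname{Re}(y_b\bar y_c)$ with $a,b,c$ not all equal.

**Lemma 4.4** Given $\mathbb K$, a coercive admissible $P$ and $\varepsilon\in(0,1)$, one can construct a normal $H$ with $d$ odd such that every $\frac\varepsilon2$-critical point of $H$ yields an $\varepsilon$-critical point of $P$.

*Proof.* By rescaling $P$ and $\varepsilon$ together, we assume $\gamma_{ab}\le\frac18$ in (5); the tolerance for $H$ refers to the rescaled $\varepsilon$. Put $c_{ab}=\frac12-2\gamma_{ab}$.

Let $P$ have $d_0$ variables $x_a$. Take $y=(w,t)$, where $w\in\mathbb K^{d_0}$ and $t$ has a coordinate $t_{ab}$ for each ordered pair and one further coordinate $t_0$. Then $d=d_0^2+d_0+1$ is odd. Write $\tau_{ab}=\operatorname{Re}t_{ab}$ and $m_{ab}=\operatorname{Re}(w_a\bar w_b)$. Obtain $\hat P_3(w)$ from $P_3$ by replacing each monomial $x_ax_bx_c$ with $\operatorname{Re}(w_a)m_{bc}$. Define

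$$h=P_2(\omega,\operatorname{Re}w)+\hat P_3(w)+\sum_{a,b}c_{ab}\Big(\frac{N^2}2\tau_{ab}^2-N\tau_{ab}m_{ab}\Big)+\frac{N^2}2\Big(\|\operatorname{Im}y\|^2+(\operatorname{Re}t_0)^2\Big).$$

Consider an $\frac\varepsilon2$-critical point. The constants below do not depend on $N$. The equation for $\tau_{ab}$ gives

$$N\tau_{ab}=\frac{c_{ab}N^2}{\|y\|^2+c_{ab}N^2}\,m_{ab}+O(1/N).\tag{11}$$

The fraction lies in $(0,1]$, and $m_{ab}^2\le|w_a|^2|w_b|^2$. Therefore

$$\|w\|\ge\langle w,\nabla_wH\rangle\ge\|w\|^4-2\sum_{a,b}c_{ab}m_{ab}^2-O(1+\|w\|^3)\ge4\sum_a\gamma_{aa}|w_a|^4-O(1+\|w\|^3).$$

Thus $w=O(1)$. By (11) and the equations for the other coordinates of $t$, we get $t=O(1/N)$ and then $N\tau_{ab}=m_{ab}+O(1/N)$. The equation for $\operatorname{Im}w$ now gives $\operatorname{Im}w=O(1/N^2)$.

Put $x=\operatorname{Re}w$. Up to $O(1/N)$, the gradient of $H$ in $(\theta,x)$ equals that of

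$$P_2+P_3+\tfrac14\|x\|^4-\tfrac12\sum_{a,b}c_{ab}x_a^2x_b^2=P.$$

Choose $N$ large. ∎

The next example shows the mechanism of the last step.

**Example 4.1** On $\mathbb R^3$, put $s_i=v_i^2$ and

$$p_0=s_1^2+2s_2^2+3s_3^2+2s_1s_2+4s_2s_3+6s_1s_3.$$

The only critical points on the sphere are $\pm e_1,\pm e_2,\pm e_3$. At each of them, the second derivative vanishes in the direction of the cyclically next axis.

**Lemma 4.5** Let $H$ be normal, with $\omega$ absent if $\mathbb K=\mathbb R$, and let $\varepsilon_1>0$. One can construct a quartic form $p$ on $\mathbb K^{3d}$ and $\varepsilon>0$ such that every solution of (2) yields an $\varepsilon_1$-critical point of $H$.

*Proof.* **Part 1: the construction.** Since $\nabla_yH=\|y\|^2y+\nabla_yh$, we can compute $R_0$ such that

$$\|\nabla_yH\|\le\tfrac1{25}(1+\|y\|)^3\quad\Longrightarrow\quad\|y\|\le R_0.\tag{12}$$

Choose $0<\eta\le1/(100d)$ with $4d\eta(1+R_0)^3\le\varepsilon_1/2$. We then choose a small $\delta$ and put $\varepsilon=\delta^5$. The constants below may depend on $\eta$ but not on $\delta$.

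Split $\{1,\dots,3d\}$ into consecutive blocks $V_1,V_2,V_3$ of size $d$. For $k\in V_b$, put $c_k=b+\eta k$ and let $V(k)$ be the cyclically next block. Put $\Delta_k=1$ for $b=1,2$ and $\Delta_k=-2$ for $b=3$. Define a symmetric matrix by

$$a_{ij}=a_{ji}=c_i\ \text{ if }j\in V(i),\qquad a_{ij}=\tfrac12(c_i+c_j)\ \text{ if }i,j\text{ lie in the same block}.$$

Every $a_{ij}$ lies between $c_i$ and $c_j$. With $s_i=|v_i|^2$, let

$$p=p_0+\sum_{k=1}^{3d}p_k,\qquad p_0=\sum_{i,j}a_{ij}s_is_j,\qquad p_k=4\Delta_k\delta^4|v_k|^4\,h\Big(\frac{v_k}{\bar v_k},\frac{v_{V(k)}}{\delta v_k}\Big).$$

Each $p_k$ is a rational quartic form. Indeed, every real argument of $h$ is a quadratic form divided by $|v_k|^2$, which accounts for the monomials of degree at most two. A cubic term becomes a multiple of $\delta\operatorname{Re}(\bar v_kv_a)\operatorname{Re}(v_b\bar v_c)$. In general, each term of $p_k$ carries a factor $\delta^e$ with $1\le e\le4$, and it has degree $e$ in $v_k$ and degree $4-e$ in $v_{V(k)}$.

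**Part 2: every solution is near a coordinate line of $\mathbb K^{3d}$.** Let the unit vector $v$ satisfy (2), and put $g_i=\sum_ja_{ij}s_j$. Since the coefficients of $p-p_0$ are $O(\delta)$, there is a positive $\zeta=O(\delta)$ such that

$$4|v_i|\,|g_i-p_0(v)|\le\zeta\quad\text{for all }i.\tag{13}$$

Put $\vartheta=\eta/(18d)$ and $\tau_0=2\vartheta^{-3d}(\zeta/\eta)^{2/3}=O(\delta^{2/3})$. By the pigeonhole principle, for some $\tau\in\{\tau_0\vartheta^l:0\le l\le3d\}$ no $s_i$ lies in $(\vartheta\tau,\tau]$. Let $J=\{i:s_i>\tau\}$.

Suppose that $i=\min J<j=\max J$. For $l\in J$, we have $a_{il}\le c_l\le a_{jl}$. The terms $l=i$ and $l=j$ together contribute at least $(c_j-c_i)\tau\ge\eta\tau$ to $g_j-g_i$. The terms outside $J$ contribute at least $-9d\vartheta\tau$. Together with (13), this gives

$$\eta\tau/2\le g_j-g_i\le\zeta/(2\sqrt\tau),$$

contradicting $\tau\ge2(\zeta/\eta)^{2/3}$. Hence there is an index $k$ with $|v_i|=O(\delta^{1/3})$ for all $i\ne k$.

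**Part 3: the local problem.** Rescale $v$ and write $v=u(e_k+Y+W)$, where $|u|=1$, $Y$ is supported on $V(k)$, and $W$ is supported on the remaining indices other than $k$. Put

$$\omega=u^2,\qquad y=Y/\delta,\qquad\rho=\delta+\|Y\|+\|W\|=O(\delta^{1/3}).$$

Since $a_{kj}=c_k$ for $j\in V(k)$, the function $\Phi=p(v)-c_k\|v\|^4$ has the expansion

$$\Phi=\sum_jb_j|W_j|^2+4\Delta_k\delta^4H(\omega,y)+\sum_{i,j\in V(k)}e_{ij}|Y_i|^2|Y_j|^2+\mathcal R.\tag{14}$$

Here $|b_j|=2|a_{kj}-c_k|\ge\eta$ and $|e_{ij}|=|a_{ij}-c_k-\Delta_k|\le3d\eta$.

Regard $\mathcal R$ as a polynomial in $(\delta,Y,W)$ with coefficients depending on $u$. Each of its monomials is of one of two types:

- total degree at least five;
- total degree at least three, and degree at least two in $W$.

The remaining terms of $p_0-c_k\|v\|^4$ are of the second type. If $l\ne k$ and $k\notin V(l)$, then $p_l$ does not involve $v_k$, so its terms are of the first type. If $k\in V(l)$, then $v_l=uW_l$, so the terms with $e\ge2$ are of the second type. So are those with $e=1$, because at least one of their indices $a,b,c$ differs from $k$.

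By (2), the derivatives of $\Phi/\|v\|^4$ in $(\theta,Y,W)$ are $O(\delta^5)$. Since $\|v\|^2=1+\|Y\|^2+\|W\|^2$, we get

$$\partial_\theta\Phi=O(\delta^5),\qquad\nabla_{(Y,W)}\Phi=O(\rho|\Phi|+\delta^5).\tag{15}$$

By (14), $\Phi=O(\|W\|^2+\rho^4)$. The $W$-component of (15) therefore gives $2\eta\|W\|\le O(\rho\|W\|+\rho^4)$. For small $\delta$, it follows that $W=O(\rho^4)$ and $\rho\le2\delta(1+\|y\|)$. Consequently,

$$\Phi=O(\rho^4),\qquad\nabla_Y\mathcal R=O(\rho^4),\qquad\partial_\theta\mathcal R=O(\rho^5).$$

Dividing the $Y$-component of (15) by $4|\Delta_k|\delta^3$ gives, for small $\delta$,

$$\|\nabla_yH\|\le3d\eta\|y\|^3+O(\rho)(1+\|y\|)^3\le4d\eta(1+\|y\|)^3.$$

By (12), $\|y\|\le R_0$, and hence $\|\nabla_yH\|\le\varepsilon_1/2$. In particular $\rho=O(\delta)$, so (14) and (15) give $\partial_\theta H=O(\delta)$.

Thus $(\omega,y)$ is $\varepsilon_1$-critical. It is computed rationally from any rational multiple of $v$, with $k$ the index of the coordinate of largest modulus. ∎

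*Proof of Theorem 4.1.* Start from ITER and apply Lemma 4.1. Map the square affinely onto $[-1,1]^2$, reducing the tolerance to $1/(16\Lambda)$. Lemmas 4.2–4.5 with $\mathbb K=\mathbb C$ then give an instance of EIG in real dimension $6d$.

A quadratic polynomial on $[-1,1]^{d_0}$ is already admissible, and Lemmas 4.3 and 4.4 introduce no dependence on $\omega$. Starting from Lemma 2.1(b), Lemmas 4.3–4.5 with $\mathbb K=\mathbb R$ give an instance in the odd dimension $3d$. ∎

## 5 Stationary Points

We now return to (1). Dividing $f$ by $L$ and multiplying $\alpha$ by $L$, we assume $L=1$ in the proofs of this section.

Let $p$ be a quartic form and $0<\eta_0\le\min(1-\mu,\frac14)$. Choose a quadratic form on $\mathbb S^n$ whose value at $vv^\top$ is $p(v)$. Adding a large multiple of $\|X\|^2$ and scaling gives a rational quadratic form $q$ and constants $\eta>0$ and $c$ such that

$$0\preceq\nabla^2q\preceq\eta_0I,\qquad q(vv^\top)=\eta\big(p(v)+c\|v\|^4\big).\tag{16}$$

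For a unit vector $v$ and $V=vv^\top$, differentiation gives

$$\eta\|\nabla p(v)-4p(v)v\|=\sqrt2\,\|[V,\nabla q(V)]\|.\tag{17}$$

**Theorem 5.1** Fix rationals $0<\mu<L$.

(i) For each of $\mathcal C_1,\mathcal C_2,\mathcal C_3$, the problem $F$-STAT is PLS-complete. It remains so when $r=1$ and $n$ is even.

(ii) For $\mathcal C_3$, $r=1$ and odd $n$, the problem $F$-STAT is CLS-complete.

*Proof.* We reduce EIG to $F$-STAT with $r=1$ and the same $n$. Take

$$f(X)=\tfrac12\|X-2I\|^2-q(X).\tag{18}$$

A feasible point has the form $X=sV$ with $V=vv^\top$ and $\|v\|=1$. Here $s=1$ for $\mathcal C_3$, and $|s|\le1$ otherwise. We have

$$\langle\nabla f(X),V\rangle\le s-\tfrac74.\tag{19}$$

If $s<1$, then $V$ is a feasible direction, so $-\nabla f(X)$ has distance at least $\frac34$ from $N^F_\Omega(X)$. A solution with small tolerance $\varepsilon$ therefore has $s=1$.

Since $[X,\nabla f(X)]=-s^2[V,\nabla q(V)]$, Lemma 3.2 and (17) show that $v$ has residual $O(\sqrt\varepsilon)$. A nonzero column of $X$ is a rational multiple of $v$. Both hardness claims now follow from Theorem 4.1.

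Membership in PLS is Theorem 3.1. In case (ii), put $G=\nabla f(vv^\top)$. The residual in Definition 2.1(i) equals $\sqrt2\,\|Gv-(v^\top Gv)v\|$. The vector inside the norm is a polynomial tangent field on a sphere of even dimension $n-1$. Parts (d) and (c) of Lemma 2.1 give membership in CLS. ∎

The same reduction shows that EIG belongs to these classes.

**Corollary 5.1** EIG is PLS-complete for even $n$ and CLS-complete for odd $n$.

**Theorem 5.2** Fix rationals $0<\mu<L$ and one of $\mathcal C_1,\mathcal C_2,\mathcal C_3$.

(i) For each fixed rational $\alpha\in(0,1/L]$, the problem $\alpha$-STAT is PLS-complete. It remains so when $r=1$.

(ii) For $\alpha=1/L$, it is PLS-complete for every fixed $r\ge1$, even when the parity of $n$ is prescribed.

*Proof.* Membership is Theorem 3.1.

(i) Use (18) again. If $s\le\frac12$, then by (19) the feasible point $X+\frac\alpha2V$ reduces the squared distance to $Z=X-\alpha\nabla f(X)$ by at least $\frac34\alpha^2$. A tolerance $\varepsilon\le\alpha^2/2$ therefore forces $s>\frac12$. Lemma 3.2 and (17) finish the reduction as before.

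(ii) Let $p$ have $n_0$ variables. Put $a=1/(2r-1)$ and

$$A=\operatorname{Diag}(2aI_{r-1},\,aI_{n_0},\,0_e),\qquad f(X)=\tfrac12\|X-A\|^2-q(X_{22}),$$

where $e\in\{0,1\}$ gives the prescribed parity and subscripts refer to the three blocks. We choose $\eta_0$ in (16) first and then $\varepsilon\le\eta_0$. Let $X$ be a solution. Since $\alpha=1$,

$$Z=A+\operatorname{Diag}(0,\nabla q(X_{22}),0)=A+O(\eta_0).$$

The matrix $\operatorname{Diag}(2aI_{r-1},ae_1e_1^\top,0)$ has rank $r$ and lies in all three sets. Comparing $X$ with it gives

$$\|X-A\|^2\le\|A\|^2-a^2(4r-3)+O(\eta_0).$$

Let $P$ be an orthogonal projector of rank $r$ with $X=PXP$. Then

$$\|X-A\|^2=\|X-PAP\|^2+\|A\|^2-\|PAP\|^2,$$

$$\|PAP\|^2\le\operatorname{Tr}(PA^2)=a^2(r+3\operatorname{Tr}P_{11}-\operatorname{Tr}P_{33}).$$

Combining these three relations yields

$$\|X-PAP\|^2+3a^2(r-1-\operatorname{Tr}P_{11})+a^2\operatorname{Tr}P_{33}=O(\eta_0).$$

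Let $E_1$ and $E_3$ project onto the first and third blocks, so that $A=a(I+E_1-E_3)$. We have $r-1-\operatorname{Tr}P_{11}=\|(I-P)E_1\|^2$ and $\operatorname{Tr}P_{33}=\|PE_3\|^2$. It follows that $X=a(P+E_1)+O(\sqrt{\eta_0})$. For small $\eta_0$, we conclude that

$$X_{11}\succeq aI,\qquad\operatorname{Tr}X_{22}\ge a/2,\qquad Z_{22}\preceq\tfrac32aI.$$

By Lemma 3.2, $[X,Z]=O(\sqrt\varepsilon)$. Its $(1,2)$ block is $X_{12}(Z_{22}-2aI)$, so $X_{12}=O(\sqrt\varepsilon)$. Its $(2,2)$ block is $[X_{22},\nabla q(X_{22})]$.

The Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$ is rational, has rank at most one, and equals $X_{22}+O(\varepsilon)$. For small $\varepsilon$, it is $sV$ with $s\ge a/4$ and $V$ a projector of rank one. Thus $[V,\nabla q(V)]=O(\sqrt\varepsilon)$, and (17) applies. ∎

**Remark 5.1**

(i) Unless every problem in PLS is solvable in polynomial time, no algorithm for these PLS-complete problems runs in time polynomial in the input size and $\log(1/\varepsilon)$. The theorems say nothing about tolerances that are only polynomially small.

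(ii) The set $\mathbb S^n(1)\cap\mathcal C_3$ is a real projective space. Its Euler characteristic is $1$ for odd $n$ and $0$ for even $n$. For odd $n$, every tangent field has a zero. For even $n$, a stationary point is guaranteed only because the field is a gradient.

(iii) It is shown in [1] that $\alpha$-stationarity is the stronger condition. On $\mathbb S^n(1)\cap\mathcal C_3$ with $n$ odd and $\alpha=1/L$, it is also strictly harder to attain, unless PLS ⊆ PPAD.

## 6 Local and Global Minimizers

We complete the picture with two shorter results. In this section, stationarity is exact. Part (B) below uses the convex envelope duality studied in [18,19].

**Theorem 6.1** Fix rationals $0<\mu<L$ and $\alpha>1/L$.

(A) If $\alpha\le1/\mu$, deciding whether an $\alpha$-stationary point exists is NP-hard for $\mathcal C_3$ and $r=1$.

(B) If $\alpha>1/\mu$, then for all three sets and every $r$, an $\alpha$-stationary point is the unique global minimizer. When it exists, a matrix within distance $\varepsilon$ of it can be computed in polynomial time.

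*Proof.* (A) Take an instance $a\in\mathbb N^n$ of PARTITION. We may assume that no entry exceeds the sum of the others. Put

$$g(X)=\sum_i(X_{ii}-1/n)^2+(a^\top Xa)^2,\qquad f(X)=\frac1{2\alpha}\|X\|^2+\eta g(X),$$

with $\eta>0$ so small that $\nabla^2f\preceq LI$.

All points of $\Omega$ have norm one. Hence $X\in\Omega$ is $\alpha$-stationary exactly when it minimizes $\langle\nabla g(X),\cdot\rangle$ over $\operatorname{conv}\Omega=\mathcal C_3$. By convexity, this means that $X$ minimizes $g$ over $\mathcal C_3$.

There is a closed planar polygon with side lengths $a_i$. The Gram matrix of its unit edge directions, divided by $n$, lies in $\mathcal C_3$ and has $g=0$. Thus a stationary point exists exactly when $g$ has a zero in $\Omega$, that is, when $\sum_i\pm a_i=0$ for some choice of signs.

(B) Let $X$ be $\alpha$-stationary. For $Y\in\Omega$, we have $\langle\nabla f(X),Y-X\rangle\ge-\|Y-X\|^2/(2\alpha)$. Hence

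$$f(Y)\ge f(X)+\tfrac12(\mu-1/\alpha)\|Y-X\|^2,$$

which proves the first claim.

The quadratic function $g=\alpha f-\frac12\|\cdot\|^2$ is strongly convex, and so is its conjugate $g^*$. The convex function

$$\psi(Z)=\max_{Y\in\Omega}\big(\langle Z,Y\rangle-\tfrac12\|Y\|^2\big)$$

can be evaluated to any accuracy by Lemma 3.1. At $Z=-\nabla g(X)$, stationarity gives $X\in\partial\psi(Z)$, and also $X=\nabla g^*(-Z)$. Thus $Z$ minimizes the strongly convex function $\psi(Z)+g^*(-Z)$.

Since $\Omega$ is bounded, $Z$ lies in a known ball. The ellipsoid method [20] approximates it, and hence $X$, in polynomial time. ∎

The last result transfers the construction of Ahmadi and Zhang [9] to our setting.

**Theorem 6.2** For $\mathcal C_3$ and $r=1$, it is NP-hard to find a matrix within distance $\frac13$ of some local minimizer of (1).

*Proof.* Let a graph have adjacency matrix $B$ and independence number $\iota$, and let $k\in\mathbb N+\frac12$. Put

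$$M=k(B+I)-\mathbf 1\mathbf 1^\top,\qquad p(x)=s^\top Ms,\qquad s_i=x_i^2.$$

By the Motzkin–Straus theorem [21], $p$ is positive definite if $\iota<k$ and takes negative values if $\iota>k$.

The form $p$ has no nonzero local minimizer. At such a point, scaled so that $\sum_is_i=1$ and with support $J$, we would have $M_{JJ}\succeq0$ and $M_{JJ}s_J=0$. For adjacent $i,j\in J$, the quadratic form of $M_{JJ}$ vanishes at $e_i-e_j$, so columns $i$ and $j$ agree. Thus $J$ induces a disjoint union of cliques, each of weight $1/k$. This is impossible because $k$ is not an integer.

Regard $-p$ as a form in $v=(t,x)$, and let $q$ be given by (16) with $\eta_0\le L-\mu$. Put $f=\frac L2\|X\|^2-q$. On the unit sphere, $f(vv^\top)$ is a positive multiple of $p(x)$ plus a constant.

A local minimizer with $t\ne0$ must have $x=0$, which requires $\iota<k$. A local minimizer with $t=0$ must have $p(x)\le0$, which requires $\iota>k$. Hence the entry $X_{11}=t^2\in\{0,1\}$ of any local minimizer decides whether $\iota<k$. ∎

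## 7 Conclusions

For the three low-rank spectral sets of [1], computing an $F$-stationary point, or an $\alpha$-stationary point with $\alpha\le1/L$, to high accuracy is PLS-complete. This holds for quadratic objectives with condition number arbitrarily close to one. On the rank-one spectrahedron, the complexity class of $F$-stationarity is determined by the parity of $n$, and that of $\alpha$-stationarity changes at $\alpha=1/L$ and $\alpha=1/\mu$.

Our hardness proof for $F$-stationarity uses $r=1$, and we have not determined its complexity for a fixed $r\ge2$. The Euler characteristic of the real Grassmannian vanishes exactly when $n$ is even and $r$ is odd, which suggests a similar dichotomy for projectors of rank $r$.

## References

1. Li, X., Xiu, N., Zhou, S.: Matrix optimization over low-rank spectral sets: stationary points and local and global minimizers. J. Optim. Theory Appl. 184 (2020)
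2. Schneider, R., Uschmajew, A.: Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality. SIAM J. Optim. 25 (2015)
3. Levin, E., Kileel, J., Boumal, N.: Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. Math. Program. 199 (2023)
4. Olikier, G., Waldspurger, I.: Projected gradient descent accumulates at Bouligand stationary points. SIAM J. Optim. 35 (2025)
5. Liu, H., Barber, R.F.: Between hard and soft thresholding: optimal iterative thresholding algorithms. arXiv:1804.08841
6. Axiotis, K., Sviridenko, M.: Iterative hard thresholding with adaptive regularization: sparser solutions without sacrificing runtime. arXiv:2204.08274
7. Tang, T., Khoo, Y., Lai, Z., Lim, L.-H.: Quadratic programming on the Stiefel, Grassmann, and flag manifolds in polynomial time. arXiv:2611.37748
8. Hillar, C.J., Lim, L.-H.: Most tensor problems are NP-hard. J. ACM 60 (2013)
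9. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. 195 (2022)
10. Megiddo, N., Papadimitriou, C.H.: On total functions, existence theorems and computational complexity. Theoret. Comput. Sci. 81 (1991)
11. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? J. Comput. Syst. Sci. 37 (1988)
12. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM 70 (2023)
13. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: STOC (2024)
14. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: COLT (2023)
15. Goldberg, P.W., Hollender, A.: The Hairy Ball problem is PPAD-complete. J. Comput. Syst. Sci. 122 (2021)
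16. Morioka, T.: Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto (2001)
17. Kyrillidis, A., Becker, S., Cevher, V., Koch, C.: Sparse projections onto the simplex. In: ICML (2013)
18. Grussler, C., Rantzer, A., Giselsson, P.: Low-rank optimization with convex constraints. arXiv:1606.01793
19. Andersson, F., Carlsson, M., Olsson, C.: Convex envelopes for fixed rank approximation. arXiv:1608.07731
20. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
21. Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math. 17 (1965)
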